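\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\setlist{nosep}

\title{Inverse knapsack at two capacities: a short proof\\ for terminal counts up to three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knapsack instance with capacities $R<D$ has a concave hull of best value against item count at each capacity. Chaudhary and Khandelwal showed that their scalar tests accept an unrealizable pair of hulls with larger terminal count three. In a revised version they characterized the realizable pairs up to that count, using five constructions at count three and further ones below it. We give simpler, self-contained proofs of both results. The obstruction follows by adding upper bounds on three item values. For the converse, one base instance serves all these terminal counts. All but at most two of its items have size at least their value, so the capacity itself bounds every set of three or more items.
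\end{abstract}

\section{Introduction}

When do two prescribed hulls of value against cardinality come from one set of items? Chaudhary and Khandelwal \cite{CK1} posed this question and introduced two necessary conditions: a list of scalar inequalities, the linear closure $L$, and a system of constraints on attaining sets, exchange closure (EC). Their central theorem is that the pair
\[
 H_w=(0,7,11,15),\qquad H_r=(0,4,7,10)
\]
lies in $L$, fails EC and is not realizable. The revised version of their paper strengthens this to a characterization \cite[Theorem~A]{CK2}. If the larger hull stops growing by count three, then realizability is equivalent to EC, and also to membership in $L$ outside an explicit region $E^*$. We reprove the original theorem and the characterization in full.

\medskip
\noindent\textbf{Contributions.}\par\smallskip
\noindent\textbf{The separating pair.} Each item of an optimal triple is worth at most five. All three are therefore worth five, and one exchange gives a contradiction (Theorem~\ref{thm:gap}).\par\smallskip
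\noindent\textbf{Necessity.} The same summation gives a single bound that does the work of both the pair-complement bound and the exclusion of $E^*$ (Proposition~\ref{prop:necessary}).\par\smallskip
\noindent\textbf{Sufficiency.} One perturbed subset-sum instance, with extra items for counts one and two, realizes every target that passes the necessary bounds (Theorem~\ref{thm:main}).\par\smallskip
\noindent\textbf{The exception region.} The formulation through $L$ and $E^*$ then follows by arithmetic (Corollary~\ref{cor:region}).

\subsection{Relation to prior work}

Value functions of knapsack problems and integer programs go back to Gilmore and Gomory \cite{GG} and Blair and Jeroslow \cite{BJ}. The two-capacity problem, its closures, Lemmas~\ref{lem:hull} and~\ref{lem:ec}, and the all-long bound \eqref{eq:long} come from \cite{CK1}. We include the short proofs. A companion paper \cite{CK3} studies how to repair an unrealizable pair.

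The first proof of the separation \cite[Theorem~4.6 and Remark~4.7]{CK1} splits on the overlap of two optimal triples, determines five item values, and derives opposite size inequalities. It treats EC by a second argument. The much shorter proof in \cite{CK2} bounds the overlap, finds a long item, and estimates its value from both sides, once with a correction for the overlap. We use the same two exchanges, but remove a long item only when there is no overlap. Relative to \cite{CK2}, this is a modest saving.

The larger saving is in sufficiency. In \cite{CK2} the targets of terminal count three are divided among five instances, and smaller terminal counts have their own. Here the case distinctions select values and extra items, while the base instance has one size formula and is verified once. Several ingredients are already in \cite{CK1}: equal long items, short items completing the top triple, solo and partner items, two items of half the capacity, and an isolated best short item. What joins them here is taking sizes essentially equal to values, as in the classical subset-sum problem \cite[Chapter~4]{KPP}.

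\paragraph{What is not claimed.}
The separation and the characterization are due to Chaudhary and Khandelwal, as is a formulation by three conditional bounds \cite[Corollary~5.2]{CK2}. Our comparison with their revised proof rests on their account of it in \cite[Section~1.1]{CK2}, and special cases of our instance may coincide with theirs. We do not treat cardinality caps, completion of a specified witness, or complexity.

\section{Setting and the attainment criterion}

An instance is a finite set of items with rational values $a_i\ge0$ and rational sizes $d_i>0$, together with rational capacities $0\le R<D$. Clearing denominators makes the sizes and capacities integral. Items are written as (value, size), and $G(S)$ and $d(S)$ denote the total value and size of a set $S$. A set \emph{fits} a capacity if its size is at most that capacity. An item is \emph{short} if it fits $R$, and \emph{long} otherwise.

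At each capacity, record the best value of a fitting $n$-set, stop at the first count where the overall maximum is reached, and take the least concave majorant. This gives the \emph{larger hull} at $D$ and the \emph{remainder hull} at $R$.

A \emph{target} is a pair $H_w,H_r$ of strictly increasing concave rational sequences that start at $0$, indexed by $\{0,\dots,b_w\}$ and $\{0,\dots,b_r\}$. It is \emph{realizable} if these are the larger and remainder hulls of some instance. We extend both sequences by constants and write
\begin{align*}
 H_n&=H_w(\min\{n,b_w\}),& h_n&=H_n-H_{n-1},& H&=H_{b_w},\\
 P_m&=H_r(\min\{m,b_r\}),& \rho_m&=P_m-P_{m-1},& P&=P_{b_r}.
\end{align*}
The slopes $h_n$ and $\rho_m$ are nonincreasing and vanish beyond the terminal counts $b_w$ and $b_r$. A count $n\ge1$ is a \emph{$w$-vertex} if $h_n>h_{n+1}$, and an \emph{$r$-vertex} if $\rho_n>\rho_{n+1}$. A set $S$ obeys the \emph{larger bound} if $G(S)\le H_{|S|}$, and the \emph{remainder bound} if $G(S)\le P_{|S|}$. \emph{Dominance} means that $P_m\le H_m$ for all $m$.

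\begin{lemma}[Attainment criterion]\label{lem:hull}
An instance realizes a target if and only if, at each capacity, every fitting set obeys the corresponding bound and some fitting set attains it at each vertex.
\end{lemma}
\begin{proof}
A hull, extended by a constant, lies above all the best values, and its corners are among them. Conversely, the stated conditions put the first maximum at the terminal count. The least concave majorant lies below the concave target. It also lies above the chords joining the origin and the successive vertices, and these chords form the target.
\end{proof}

In particular, we may delete every item outside one attaining set per vertex. The full witness closure FWC of \cite{CK1} asks for a realization whose number of items is at most the sum of all the vertices, so it coincides with realizability.

\section{The closures and necessity}

We restate the two relaxations of \cite{CK1} in this notation.

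\begin{definition}[Exchange closure]
A target satisfies EC if it satisfies dominance and there are sets of items with nonnegative values, but no sizes, as follows. Here $n$ ranges over the $w$-vertices and $m$ over the $r$-vertices.
\begin{enumerate}[label=\textup{(EC\arabic*)},leftmargin=4em]
\item $X_n$ is an $n$-set of value $H_n$ whose subsets obey the larger bound. It carries a downward-closed family $\mathcal F_n\ni\varnothing$ of subsets obeying the remainder bound. An item $i\in X_n$ is called short if $\{i\}\in\mathcal F_n$, and long otherwise.
\item $Z_m$ is an $m$-set of value $P_m$ whose subsets obey the remainder bound.
\item An overlap $O_{n,m}\in\mathcal F_n$ has a value-preserving injection into $Z_m$.
\item For each long $i\in X_n$,
\[
 H_n-a_i+P_m-G(O_{n,m})\le H_{n-1+m-|O_{n,m}|}.
\]
\item If a pair $S\subseteq X_n$ is not in $\mathcal F_n$ and $i\in X_n\setminus(S\cup O_{n,m})$, then $a_i+P_m\le H_{m+1}$.
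\end{enumerate}
\end{definition}

\begin{definition}[Linear closure]
A target lies in $L$ if it satisfies dominance and, for every $w$-vertex $n$ and $0\le m\le b_r$,
\begin{align}
 H_{n-1+m}&\ge P_m+\tfrac{n-1}{n}H_n
   &&\text{if }\rho_1<h_n,\label{eq:L1}\\
 H_{m+1}&\ge P_m+\tfrac1nH_n
   &&\text{if }n\ge3,\ \rho_1<h_n,\label{eq:L2}\\
 H_{m+1}&\ge P_m+\min\bigl\{\tfrac{H_n}{n},\tfrac{H_n-\rho_1}{n-1}\bigr\}
   &&\text{if }n\ge3,\ P_2<H_n-(n-2)h_1.\label{eq:L3}
\end{align}
\end{definition}

\begin{lemma}[Necessity of EC]\label{lem:ec}
A realizable target satisfies EC.
\end{lemma}
\begin{proof}
Take attaining sets $X_n,Z_m$ in a realization. Let $\mathcal F_n$ consist of the subsets of $X_n$ that fit $R$, and put $O_{n,m}=X_n\cap Z_m$. Then (EC1)--(EC3) hold. If $S\subseteq X_n$ does not fit $R$, then $d(S)>d(Z_m)$, so $(X_n\setminus S)\cup Z_m$ fits $D$. For a singleton $S$, the larger bound on this set is (EC4). For a pair $S$, the larger bound on its subset $\{i\}\cup Z_m$ is (EC5). Dominance holds at the $r$-vertices because $Z_m$ fits $D$, and elsewhere because $H_n$ is concave and nondecreasing.
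\end{proof}

\subsection{The scalar tests accept an unrealizable pair}

\begin{theorem}[Scalar insufficiency]\label{thm:gap}
The target $H_w=(0,7,11,15)$, $H_r=(0,4,7,10)$ lies in $L$ and fails EC. In particular, it is not realizable.
\end{theorem}
\begin{proof}
We check the scalar tests and then bound each item of $X_3$.
Dominance is clear. The $w$-vertices are $1$ and $3$, and $h_3=\rho_1$. So the only further test is \eqref{eq:L3}, which reads $(7,11,15,15)\ge(5,9,12,15)$ entrywise.

Suppose EC holds. Every pair in $X_3$ is worth at least $15-7>P_2$, so none lies in $\mathcal F_3$. By (EC5), an item of $X_3$ outside $O_{3,3}$ is worth at most $15-10=5$. An item in $O_{3,3}$ is short and worth at most $4$. Since the total is $15$, all three items are worth $5$. Hence they are long, the overlap is empty, and (EC4) gives $15-5+10\le15$, which is false. Lemma~\ref{lem:ec} gives the last assertion.
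\end{proof}

\subsection{Three necessary bounds}

From now on $b_w\le3$, so that $H=h_1+h_2+h_3$, with zero slopes allowed. Consider the conditions
\begin{align}
 \rho_1<h_3&\ \Longrightarrow\ 3P\le H,\tag{B1}\label{B1}\\
 \rho_1<h_2&\ \Longrightarrow\ 2P\le H+h_3,\tag{B2}\label{B2}\\
 P_2<h_2+h_3&\ \Longrightarrow\ 2P\le H+\rho_1.\tag{B3}\label{B3}
\end{align}
If $2$ is not a $w$-vertex, then $h_2=h_3$ and \eqref{B2} follows from \eqref{B1}. If $3$ is not a $w$-vertex, then $h_3=0$, so \eqref{B1} is vacuous and \eqref{B3} follows from \eqref{B2}. Each condition therefore needs proof only when the relevant count is a vertex.

\begin{proposition}\label{prop:necessary}
For $b_w\le3$, EC implies \eqref{B1}--\eqref{B3}.
\end{proposition}
\begin{proof}
We apply the exchanges at $m=b_r$; if $b_r=0$, there is nothing to prove.
If $X_n$ has no short item, its overlap is empty, and (EC4) for its cheapest item gives
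\begin{equation}\label{eq:long}
 P\le H-\tfrac{n-1}{n}H_n.
\end{equation}
Each item of $X_n$ is worth at least $H_n-H_{n-1}=h_n$, so this applies whenever $\rho_1<h_n$. The counts $n=3$ and $n=2$ give \eqref{B1} and \eqref{B2}.

Now let $P_2<h_2+h_3=H-h_1$, so that no pair lies in $\mathcal F_3$. If $X_3$ has no short item, \eqref{eq:long} gives $3P\le H$, which suffices. Otherwise choose a short item $i$ with $O_{3,m}\subseteq\{i\}$. By (EC5), each of the other two items is worth at most $H-P$. Thus $H\le\rho_1+2(H-P)$, which is \eqref{B3}.
\end{proof}

\section{Where one construction suffices}

We build an optimal triple $X$ and an optimal remainder set $Z$ that share a core of at most two very small items. Every other item of these sets has size at least its value. Since $X$ fills the capacity with almost no waste, no fitting subset of $X\cup Z$ can be worth more than $X$.

\begin{theorem}[Terminal count at most three]\label{thm:main}
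For a target with $b_w\le3$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item it is realizable;
\item it satisfies EC;
\item it satisfies dominance and \eqref{B1}--\eqref{B3}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:ec} and Proposition~\ref{prop:necessary}, it remains to realize a target satisfying (c). We choose values, then sizes, and finally attain counts one and two. Scale the target so that all slopes are multiples of $60$. Every item value below is then a multiple of $10$.

\medskip\noindent\textbf{(A) Values.}
Let $k$ be the least element of $\{0,1,2\}$ with
\begin{equation}\label{eq:k}
 P-P_k\le\frac{H-P_k}{3-k}.
\end{equation}
For $k=0,1,2$ this reads $3P\le H$, $2P\le H+\rho_1$ and $P\le H$. By dominance, $k$ exists and $k\le b_r$. The contrapositives of \eqref{B1}--\eqref{B3} give, in turn,
\begin{equation}\label{eq:forced}
 k\ge1\ \Longrightarrow\ \rho_1\ge h_3,\qquad\quad
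 k=2\ \Longrightarrow\ \rho_1\ge h_2\ \text{ and }\ P_2\ge h_2+h_3.
\end{equation}

Let $Z$ consist of $b_r$ items with values $z_j=\rho_j$, subject to one adjustment. Call the target \emph{exceptional} if $k=2$ and $\rho_2<h_3$. In that case $P-\rho_1>(H-\rho_1)/2\ge h_3>\rho_2$, so $b_r\ge3$, and we take instead
\[
 (z_1,z_2,z_3)=(h_2,\ h_3,\ P_3-h_2-h_3).
\]
These three values total $P_3$. They lie in $[\rho_3,\rho_1]$, by \eqref{eq:forced} and $\rho_3\le\rho_2<h_3$, so any two total at most $P_2$. In every case, then, the $z_j$ are positive and the subsets of $Z$ obey the remainder bound. They attain it at all counts up to $b_r$, except possibly counts one and two of an exceptional target.

Let the \emph{core} $C$ consist of the first $k$ items of $Z$, and call $Z\setminus C$ the \emph{tail}. Complete $C$ to a triple $X$ of value $H$ with $3-k$ new \emph{heavy} items, each of value
\[
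 x=\frac{H-G(C)}{3-k}.
\]
The tail is worth at most $x$ in total, by \eqref{eq:k} if $k\le1$ and by $P\le H$ if $k=2$. All values in $X$ lie in $[h_3,h_1]$, as dominance and \eqref{eq:forced} show:
\begin{center}
\begin{tabular}{@{}lll@{}}\toprule
Case & Values in $X$ & Reason\\\midrule
$k=0$ & $x,x,x$ & $3x=h_1+h_2+h_3$\\
$k=1$ & $\rho_1,x,x$ & $h_3\le\rho_1\le h_1$ and $2x=H-\rho_1$\\
$k=2$, not exceptional & $\rho_1,\rho_2,H-P_2$ & $h_3\le\rho_2\le\rho_1\le h_1$ and $h_2+h_3\le P_2\le H_2$\\
exceptional & $h_2,h_3,h_1$ & concavity\\\bottomrule
\end{tabular}
\end{center}
Hence the subsets of $X$ obey the larger bound. By dominance, so do those of $Z$.

\medskip\noindent\textbf{(B) Sizes.}
Give each core item size $1$, each tail item a size equal to its value, and each heavy item size $x+3$. Put
\[
 R=x+2,\qquad D=d(X)=(3-k)(x+3)+k.
\]
We call $X\cup Z$ the \emph{base instance}. The heavy items are long and $d(Z)\le k+x\le R$, so the sets that fit $R$ are exactly the subsets of $Z$. If $S$ fits $D$, then
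\begin{equation}\label{eq:flat}
 G(S)\le G(C)+d(S\setminus C)\le G(C)+D=H+9-2k<H+10.
\end{equation}
As $G(S)$ and $H$ are multiples of $10$, we get $G(S)\le H$. This is the larger bound at every count from three on, and $X$ attains it at count three.

A smaller set contained in neither $X$ nor $Z$ consists of a heavy item and a tail item. For $k=2$ it does not fit $D=x+5$. For $k\le1$ it is worth at most $2x$, the value of a pair in $X$. So the base instance obeys all bounds.

\medskip\noindent\textbf{(C) Counts one and two at $D$.}
Add the long item $(h_1,D)$. It fits only alone and attains $H_1$.

If $k\ge1$ and $\rho_1\ge h_2$, the best core value $z_1$ lies in $[h_2,h_1]$. Add $(H_2-z_1,D-1)$. This item is long, is worth at most $h_1$, and leaves room only for one core item. It thus attains $H_2$ and violates no bound.

Otherwise, by \eqref{eq:forced}, either $k=0$, or $k=1$ and $\rho_1<h_2$. Add two items $(H_2/2,D/2)$. They are long, since $D/2\ge x+3$, and together they attain $H_2$. No base item is worth more than $H_2/2\le h_1$, because $2x\le H_2$ and a core item is worth less than $h_2$. So singletons and pairs obey the larger bound. For $k=0$ the two new items have size at least their value, and \eqref{eq:flat} still applies. For $k=1$, the room $D/2=x+\frac72$ beside one of them holds either a single long item or a subset of $Z$. The first gives a pair, and the second gives value at most $H_2/2+P\le H$ by \eqref{B2}.

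\medskip\noindent\textbf{(D) Counts one and two at $R$.}
Only an exceptional target needs this step. Add $(\rho_1,R)$ and $(P_2-h_2,R-1)$, both with values in $[0,\rho_1]$. Here $x=h_1$ and $D=R+3$, and every item outside the core has size at least $10$. Each new item leaves room at most $4$ at $D$, so only core items, worth $h_2$ and $h_3$, can join it. Since $\rho_1\le h_1$, the larger bound holds. At $R$, the first item fits only alone and attains $P_1$. The second admits just one core item, and the best such pair is worth $P_2$.

\medskip
All bounds hold and all vertices are attained, so Lemma~\ref{lem:hull} completes the proof.
\end{proof}

The construction uses at most $b_r+6$ items. For $b_w\le1$, condition (c) is just dominance. For $b_w=2$ it adds only that $P\le H/2$ when $\rho_1<h_2$.

\section{Which targets does the linear closure wrongly accept?}

It remains to express Theorem~\ref{thm:main} in the terms of \cite[Theorem~A]{CK2}. There $E^*$ is the set of targets with $b_w=3\le b_r$ and
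\[
 P_2<h_2+h_3,\qquad 3\rho_1<H,\qquad 2P>H+\rho_1.
\]

\begin{lemma}\label{lem:L}
A target with $b_w\le3$ lies in $L$ if and only if it satisfies dominance, \eqref{B1}, \eqref{B2} and
\begin{equation}\label{eq:weak}
 P_2<h_2+h_3\ \Longrightarrow\ P\le\max\{2H/3,\ (H+\rho_1)/2\}.
\end{equation}
\end{lemma}
\begin{proof}
We sort the tests by the index on their left side. At $n=1$, \eqref{eq:L1} is dominance. In the other tests, take $m=b_r$ and bound the left side by $H$. Then \eqref{eq:L1} gives \eqref{B1} and \eqref{B2}, \eqref{eq:L2} gives a consequence of \eqref{B1}, and \eqref{eq:L3} gives \eqref{eq:weak}. Counts that are not vertices are covered by the remarks after \eqref{B3}.

Conversely, these conditions imply every test whose left side has index at least three. The tests with $m=0$ follow from concavity. Those that remain have $m=1$ and left side $H_2$. In \eqref{eq:L1} and \eqref{eq:L2}, the right side is at most $\rho_1+h_1<H_2$. In \eqref{eq:L3}, it is at most $(H+\rho_1)/2\le(H+h_1)/2\le H_2$.
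\end{proof}

\begin{corollary}[The exception region]\label{cor:region}
For $b_w\le2$ the realizable targets are those of $L$. For $b_w=3$ they are those of $L\setminus E^*$, and $L\cap E^*$ is described by
\begin{equation}\label{eq:region}
 h_2\le\rho_1,\qquad P_2<h_2+h_3,\qquad \frac{H+\rho_1}{2}<P\le\frac{2H}{3}.
\end{equation}
This set is nonempty for every $b_r\ge3$, and $1$ is a vertex of both hulls throughout it. For $b_r=3$ this leaves four choices of the two vertex sets. Within each of these four families, $L\cap E^*$ has nonempty relative interior.
\end{corollary}
\begin{proof}
We compare Lemma~\ref{lem:L} with Theorem~\ref{thm:main}. Every realizable target with $b_w\le3$ lies in $L$, and a target of $L$ is unrealizable exactly when \eqref{B3} fails. This cannot happen for $b_w\le2$, where \eqref{B3} follows from \eqref{B2}.

Let $b_w=3$. If a target of $L$ fails \eqref{B3}, then \eqref{B1} gives $\rho_1\ge h_3$, next \eqref{B2} gives $\rho_1\ge h_2$, and \eqref{eq:weak} gives $P\le2H/3$. So \eqref{eq:region} holds. In turn, \eqref{eq:region} implies
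\[
 \rho_2<h_3\le h_2\le\rho_1<H/3\le h_1,\qquad
 P-\rho_1>\frac{H-\rho_1}{2}>\rho_2.
\]
Thus $b_r\ge3$, the target lies in $E^*$, and $1$ is a vertex of both hulls. Dominance and \eqref{eq:weak} hold, and \eqref{B1} and \eqref{B2} are vacuous, so the target also lies in $L$. Finally, every target of $E^*$ fails \eqref{B3}. The three descriptions therefore agree.

For any $b_r\ge3$, take $(h_1,h_2,h_3)=(18,10,10)$, $\rho_1=11$, and $b_r-1$ further remainder slopes equal to $14/(b_r-1)$. Then $H=38$ and $P=25$, and every inequality in \eqref{eq:region} is strict. For $b_r=3$, lowering neither, one or both of $h_3$ and $\rho_3$ slightly gives an interior point in each of the four families.
\end{proof}

The restriction on $b_w$ cannot be dropped from the equivalence of EC and realizability: for every $b_w\ge4$, some unrealizable target satisfies EC \cite[Theorem~D]{CK2}.

\end{document}
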